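\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of Fixed-Time and Predefined-Time Stability for Generalized Inverse Mixed Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized inverse mixed variational inequality problem (GIMVIP) can be written as an equation $\Xi(w)=0$ for a proximal residual $\Xi$. The main theorem of Tran (arXiv:2601.08700) states that a rescaling of the flow $\dot w=-\Xi(w)$ reaches the solution in a fixed time, which can be prescribed by choosing a gain. We give a short proof based on the single inequality
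\[
\frac{d}{dt}\|\Xi(w)\|\le -m\|\dot w\|,
\]
where $m$ is a modulus of strong monotonicity of $\Xi$. This inequality yields solvability of the problem, existence and uniqueness of trajectories, and a sharp integral bound for the settling time. No fixed-point theorem for the problem and no Lyapunov criterion is invoked. The explicit gain in the original statement needs a correction. We prove that it is valid when the cocoercivity constant satisfies $\rho\le1$, show that it can fail for every $\rho>1$, and give a gain of the same form that is valid for all $\rho$.
\end{abstract}

\section{Introduction}

We work in $\R^d$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The data are a nonempty closed convex set $\Omega\subseteq\R^d$, two mappings $F,h:\R^d\to\R^d$, and a proper, convex, lower semicontinuous function $g:\Omega\to\R\cup\{+\infty\}$. A point $\bar w$ solves the \emph{generalized inverse mixed variational inequality problem} (GIMVIP) if
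\begin{equation}\label{gimvip}
F(\bar w)\in\Omega\quad\text{and}\quad
\langle h(\bar w),v-F(\bar w)\rangle+g(v)-g(F(\bar w))\ge0\quad\forall v\in\Omega .
\end{equation}
Taking $F$ to be the identity gives the mixed variational inequality, and taking $h$ to be the identity gives its inverse counterpart.

Tangkhawiwetkul~\cite{Tang} studied \eqref{gimvip} by means of an exponentially stable dynamical system. Tran~\cite{Tran} rescaled that system to obtain finite-time stability in the sense of Bhat and Bernstein~\cite{BB}. His main result \cite[Theorem~15]{Tran} concerns predefined-time stability and fixed-time stability in the sense of Polyakov~\cite{Pol}.

The argument in \cite{Tran} follows the scheme used by Garg \emph{et al.}~\cite{GBGB} for mixed variational inequalities. One theorem supplies the solution $\bar w$, and another supplies the trajectories. The residual is then bounded above and below by multiples of $\|w-\bar w\|$, and these bounds are inserted term by term into the derivative of $\frac12\|w-\bar w\|^2$. Finally, separate criteria are quoted for fixed-time and for predefined-time stability. The most economical form of this scheme that we know is due to Ozaslan and Jovanovi\'c~\cite{OJ}. It covers a wider class of exponentially stable systems, but it takes the equilibrium as given, and it still relies on the two-sided bounds, on Polyakov's criterion and on a separate well-posedness result. Recent work on second-order systems \cite{Tran2} proceeds in the same way.

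Our proof follows the norm of the residual instead of the distance to $\bar w$. Under the hypotheses of \cite{Tran} the residual is strongly monotone, so its norm decreases at a rate at least proportional to the speed of the trajectory. That speed is itself a function of the norm of the residual. The differential inequality is therefore already scalar, and no conversion between two measures of error is needed. Since $\bar w$ does not occur in it, the same inequality also produces $\bar w$ and the trajectories. All the time estimates become estimates of one integral.

The ingredients have precedents. Decay of the residual along a monotone flow is classical \cite{Brezis}, and bounding the length of a trajectory by the decrease of a function goes back to {\L}ojasiewicz~\cite{Loj}. Norms of gradients or operators have served as Lyapunov functions for finite-time and fixed-time flows with smooth data \cite{Cortes,GP,AGN}. Integral expressions for settling times are also standard; see \cite{Ald}. Smith and Jalilzadeh~\cite{SJ} derive strong monotonicity of projection residuals when the mappings are affine or one of them is the identity. Our contribution is to combine these ideas into one argument for the nonsmooth residual of \eqref{gimvip}.

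We keep the hypotheses of \cite{Tran}, but two details of its statement must be corrected. First, the explicit predefined-time gain is derived there by using the cocoercivity constant $\rho$ of $F$ as a modulus of strong monotonicity, and it is wrong in general. We prove the theorem with a corrected gain and determine exactly for which $\rho$ the original one is always valid. Second, a proximal parameter $\gamma\ne1$ replaces $g$ by $\gamma g$ in the problem being solved.

Section~\ref{sec:pre} fixes the setting and proves that the residual is strongly monotone. Section~\ref{sec:fin} contains the basic inequality and finite-time stability. The main theorem is proved in Section~\ref{sec:main}, and the original gain is examined in Section~\ref{sec:gain}. Section~\ref{sec:num} gives an example, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notions and auxiliary results}

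\begin{definition}
A mapping $h$ is \emph{$\lambda$-strongly monotone}, a pair $(F,h)$ is a \emph{$\mu$-strongly monotone couple}, and $F$ is \emph{$\rho$-cocoercive} if, respectively,
\begin{align*}
\langle h(w)-h(v),w-v\rangle&\ge\lambda\|w-v\|^2,\\
\langle F(w)-F(v),h(w)-h(v)\rangle&\ge\mu\|w-v\|^2,\\
\langle F(w)-F(v),w-v\rangle&\ge\rho\|F(w)-F(v)\|^2
\end{align*}
for all $w,v\in\R^d$. Here $\lambda,\mu\ge0$ and $\rho>0$.
\end{definition}

By the Cauchy--Schwarz inequality, a $\rho$-cocoercive mapping is $1/\rho$-Lipschitz. Fix $\gamma>0$, let $I$ be the identity, and write
\[
P(z):=\operatorname*{argmin}_{v\in\Omega}\Big\{\gamma g(v)+\tfrac12\|v-z\|^2\Big\}.
\]
We need the following textbook properties of this proximal operator.

\begin{lemma}[{\cite[Chapters 4 and 12]{BC}}]\label{lem:prox}
One has $p=P(z)$ if and only if $p\in\Omega$ and $\langle p-z,v-p\rangle+\gamma g(v)-\gamma g(p)\ge0$ for all $v\in\Omega$. The mappings $P$, $I-P$ and $2P-I$ are nonexpansive.
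\end{lemma}

\subsection{Equilibrium points and stability}

A \emph{trajectory} of $\dot w=f(w)$ is a locally absolutely continuous function that satisfies the equation almost everywhere. We use this notion because some of the systems below are discontinuous at the equilibrium. A trajectory is $C^1$ while it stays in an open set on which $f$ is continuous.

\begin{definition}
Suppose that every $w_0\in\R^d$ is the initial point of exactly one trajectory on $[0,\infty)$. A zero $\bar w$ of $f$ is \emph{Lyapunov stable} if $\sup_{t\ge0}\|w(t)-\bar w\|\to0$ as $w_0\to\bar w$. It is \emph{globally finite-time stable} if, in addition, every trajectory reaches $\bar w$ and stays there. The time of arrival is the \emph{settling time} $T(w_0)$. If moreover $\sup_{w_0}T(w_0)<\infty$, then $\bar w$ is \emph{fixed-time stable}. It is \emph{predefined-time stable} if this supremum is at most a parameter $T_d$ chosen by the user.
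\end{definition}

\subsection{The residual mapping}

As in \cite{Tran}, set
\[
\Xi(w):=F(w)-P\big(F(w)-h(w)\big).
\]
By Lemma~\ref{lem:prox}, $\Xi(\bar w)=0$ if and only if $\bar w$ solves \eqref{gimvip} with $\gamma g$ in place of $g$. Thus $\gamma=1$ corresponds to \eqref{gimvip} itself. All our results on $\Xi$ hold for every $\gamma>0$.

The standing assumption of \cite{Tran} is the following.

\medskip\noindent
\textbf{(A)} The mapping $h$ is $\alpha$-Lipschitz and, with
\[
\beta:=1/\rho,\qquad \Lambda:=\sqrt{\alpha^2+\beta^2-2\mu},\qquad \Gamma:=\alpha+\Lambda,
\]
\begin{enumerate}
\item[(i)] $h$ is $\lambda$-strongly monotone and $(F,h)$ is a $\mu$-strongly monotone couple;
\item[(ii)] $F$ is $\rho$-cocoercive;
\item[(iii)] $\Lambda+\sqrt{1-2\lambda+\alpha^2}<1$, both radicands being positive;
\item[(iv)] $\rho>\Lambda$.
\end{enumerate}

\begin{lemma}\label{lem:mono}
Under \textup{(A)}, we have $\lambda>\Lambda$, and $\Xi$ is $\Gamma$-Lipschitz and $(\lambda-\Lambda)$-strongly monotone.
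\end{lemma}

\begin{proof}
Since $0\le\lambda\le\alpha$, we have $\sqrt{1-2\lambda+\alpha^2}\ge1-\lambda$, so (iii) gives $\lambda>\Lambda$. Expanding the square gives
\[
\|(F-h)(w)-(F-h)(v)\|^2\le(\beta^2+\alpha^2-2\mu)\|w-v\|^2=\Lambda^2\|w-v\|^2 .
\]
Hence
\[
\Xi=h+(I-P)\circ(F-h)
\]
is the sum of $h$ and a $\Lambda$-Lipschitz mapping, and both claims follow.
\end{proof}

\section{Finite-time stability analysis}\label{sec:fin}

Both systems of \cite{Tran} move in the direction of $-\Xi(w)$ at a speed that depends only on $\|\Xi(w)\|$. We therefore consider
\begin{equation}\label{flow}
\dot w=-\psi\big(\|\Xi(w)\|\big)\frac{\Xi(w)}{\|\Xi(w)\|},
\end{equation}
where $\psi:(0,\infty)\to(0,\infty)$ is $C^1$. Here and below, the right-hand side is defined to be $0$ where $\Xi(w)=0$.

\begin{proposition}\label{prop:core}
Let $\Xi:\R^d\to\R^d$ be $\Gamma$-Lipschitz and $m$-strongly monotone with $m>0$. Suppose that $\Psi(r):=\int_0^r ds/\psi(s)$ is finite for $r>0$. Then $\Xi$ has exactly one zero $\bar w$, system \eqref{flow} has exactly one trajectory on $[0,\infty)$ from each $w_0$, and $\bar w$ is globally finite-time stable with
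\begin{equation}\label{bound}
T(w_0)\le\frac1m\int_0^{\|\Xi(w_0)\|}\frac{ds}{\psi(s)} .
\end{equation}
\end{proposition}

\begin{proof}
The right-hand side of \eqref{flow} is locally Lipschitz on the open set $U:=\{\Xi\ne0\}$. Along a trajectory in $U$, the functions $y:=\Xi(w)$ and $r:=\|y\|$ are locally Lipschitz in $t$, hence differentiable almost everywhere. Apply strong monotonicity to $w(t+\varepsilon)$ and $w(t)$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives $\langle\dot y,\dot w\rangle\ge m\|\dot w\|^2$. Since $\dot r=\langle\dot y,y/r\rangle$ and $y/r=-\dot w/\|\dot w\|$, we obtain
\begin{equation}\label{key}
\dot r\le-m\|\dot w\|=-m\,\psi(r)\qquad\text{almost everywhere.}
\end{equation}

Let $w_0\in U$. By the Picard--Lindel\"of theorem there is a unique maximal trajectory $w:[0,T)\to U$ starting at $w_0$. Integrating the two forms of \eqref{key} gives
\[
mt\le\Psi(r(0))\qquad\text{and}\qquad m\int_0^t\|\dot w\|\le r(0)\qquad(0\le t<T).
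\]
By the first inequality, $T$ is finite and satisfies \eqref{bound}. By the second, the trajectory has finite length, so it has a limit $\bar w$ as $t\uparrow T$. Maximality forces $\bar w\notin U$. Thus $\Xi$ has a zero, and strong monotonicity makes it unique. Setting $w(t):=\bar w$ for $t\ge T$ gives a trajectory on $[0,\infty)$.

Along any trajectory, $r$ is continuous and, by \eqref{key}, decreases on every interval where it is positive. So no trajectory can leave $\bar w$, which proves uniqueness for all initial points, including $w_0=\bar w$. Lyapunov stability follows from
\[
m\|w(t)-\bar w\|\le r(t)\le r(0)\le\Gamma\|w_0-\bar w\|. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:sharp}
If $\Xi(w)=m(w-\bar w)$ along the trajectory, then \eqref{key} and \eqref{bound} are equalities. The bound is therefore sharp. If $\psi(r)\to0$ as $r\downarrow0$, then $\dot w(t)\to0$ as $t\uparrow T$, and the trajectory is a classical solution on $[0,\infty)$.
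\end{remark}

The finite-time result \cite[Theorem~10]{Tran} is a special case.

\begin{corollary}
Assume \textup{(A)}, and let $\tau>0$ and $k>2$. Put $p:=\frac{k}{2(k-1)}\in(\frac12,1)$ and $K:=2^p\tau(\lambda-\Lambda)\Gamma^{2p-2}$. The zero $\bar w$ of $\Xi$ is globally finite-time stable for $\dot w=-\tau\,\Xi(w)/\|\Xi(w)\|^{(k-2)/(k-1)}$, and
\[
T(w_0)\le\frac{\|w_0-\bar w\|^{2(1-p)}}{2^{1-p}K(1-p)} .
\]
\end{corollary}

\begin{proof}
Use \eqref{bound} with $\psi(r)=\tau r^{2p-1}$, $m=\lambda-\Lambda$ and $\|\Xi(w_0)\|\le\Gamma\|w_0-\bar w\|$.
\end{proof}

\section{Fixed-time and predefined-time stability analysis}

Let $a_1,a_2,a_3,G_d,T_d>0$, $0<k_1<1<k_2$ and $k_3\ge0$. The second system of \cite{Tran} is
\begin{equation}\label{sys}
\dot w=-\frac{G_d}{T_d}\left(\frac{a_1}{\|\Xi(w)\|^{1-k_1}}+\frac{a_2}{\|\Xi(w)\|^{1-k_2}}+\frac{a_3}{\|\Xi(w)\|^{k_3}}\right)\Xi(w).
\end{equation}
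For $m>0$ define
\[
G(m):=\frac{1}{a_3m}\left[\frac{1}{1-k_1}\ln\Big(1+\frac{a_3(\sqrt2\,\Gamma)^{1-k_1}}{a_1}\Big)
+\frac{1}{k_2-1}\ln\Big(1+\frac{a_3(\sqrt2\,m)^{1-k_2}}{a_2}\Big)\right].
\]
The gain stated in \cite[Theorem~15]{Tran} is $G(\rho-\Lambda)$.

\subsection{The main theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume \textup{(A)}. Let $m=\lambda-\Lambda$, or let $m>0$ be any other modulus of strong monotonicity of $\Xi$. Then $\Xi$ has a unique zero $\bar w$, which for $\gamma=1$ is the unique solution of \eqref{gimvip}. For every $k_3\ge0$, system \eqref{sys} has a unique trajectory from each $w_0\in\R^d$, and $\bar w$ is fixed-time stable. With
\[
s_i:=\frac{1+k_i}{2},\qquad A_i:=\frac{2ma_iG_d}{T_d}\qquad(i=1,2),
\]
so that $\frac12<s_1<1<s_2$, the following hold for all $w_0$.
\begin{enumerate}
\item[\textup{(i)}] $\displaystyle T(w_0)\le\frac1{A_1(1-s_1)}+\frac1{A_2(s_2-1)}$.
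\item[\textup{(ii)}] If $s_1=1-\frac1{2\zeta}$ and $s_2=1+\frac1{2\zeta}$ with $\zeta>1$, then $\displaystyle T(w_0)\le\frac{\pi\zeta}{\sqrt{A_1A_2}}$.
\item[\textup{(iii)}] If $k_3=0$ and $G_d=G(m)$, then $T(w_0)\le T_d$.
\end{enumerate}
\end{theorem}

\begin{proof}
System \eqref{sys} is \eqref{flow} with $\psi(r)=\frac{G_d}{T_d}(a_1r^{k_1}+a_2r^{k_2}+a_3r^{1-k_3})$, and $1/\psi$ is integrable on $(0,\infty)$ because $k_1<1<k_2$. Lemma~\ref{lem:mono} and Proposition~\ref{prop:core} give all the qualitative claims, together with
\begin{equation}\label{J}
T(w_0)\le\frac{T_d}{mG_d}\,J,\qquad
J:=\int_0^\infty\frac{dr}{a_1r^{k_1}+a_2r^{k_2}+a_3r^{1-k_3}} .
\end{equation}
Each estimate now follows by dropping terms from the denominator.

(i) We have
\[
J\le\int_0^1\frac{dr}{a_1r^{k_1}}+\int_1^\infty\frac{dr}{a_2r^{k_2}}
=\frac1{2a_1(1-s_1)}+\frac1{2a_2(s_2-1)} .
\]

(ii) Here $k_1=1-1/\zeta$ and $k_2=1+1/\zeta$. Dropping the third term and substituting $u=r^{1/\zeta}$ gives
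\[
J\le\int_0^\infty\frac{\zeta\,du}{a_1+a_2u^2}=\frac{\pi\zeta}{2\sqrt{a_1a_2}} .
\]

(iii) A modulus of strong monotonicity cannot exceed a Lipschitz constant, so $m\le\Gamma$. Hence
\[
J\le\int_0^{\sqrt2\,\Gamma}\frac{dr}{a_1r^{k_1}+a_3r}+\int_{\sqrt2\,m}^\infty\frac{dr}{a_2r^{k_2}+a_3r}=m\,G(m).
\]
For the equality, substitute $u=r^{1-k_i}$ in the $i$th integral. It becomes the integral of $1/\big(|1-k_i|(a_i+a_3u)\big)$ from $0$ to $(\sqrt2\,\Gamma)^{1-k_1}$ for $i=1$, and from $0$ to $(\sqrt2\,m)^{1-k_2}$ for $i=2$.
\end{proof}

\begin{remark}
By \eqref{J}, the gain $G_d=J/m$ ensures $T(w_0)\le T_d$ for every $k_3\ge0$. It involves no Lipschitz constant, and by Remark~\ref{rem:sharp} no smaller gain works when $\Xi=mI$.
\end{remark}

\begin{remark}
The proof does not use (A)(iv), and it uses (A)(ii) only to know that $F$ is $\beta$-Lipschitz. If (A)(ii) is replaced by the hypothesis that $F$ is $\beta$-Lipschitz and $\rho$-strongly monotone, then $\Xi=F-P\circ(F-h)$ is $(\rho-\Lambda)$-strongly monotone. In that case part (iii) gives exactly the gain of \cite{Tran}.
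\end{remark}

\subsection{The range of validity of the original gain}\label{sec:gain}

The proof of Theorem~\ref{thm:main} is complete. This subsection only decides when $\rho-\Lambda$ may replace $\lambda-\Lambda$ under (A) as written. The estimate based on $2P-I$ below appears for affine mappings in \cite[Section~5]{SJ}.

\begin{proposition}\label{prop:gain}
Let $k_3=0$ and $G_d=G(\rho-\Lambda)$.
\begin{enumerate}
\item[\textup{(a)}] If \textup{(A)} holds with $\rho\le1$, then $T(w_0)\le T_d$ for all $w_0$.
\item[\textup{(b)}] For every $\rho>1$ there are data satisfying \textup{(A)}, parameters in \eqref{sys}, and a point $w_0$ such that $T(w_0)>T_d$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $\Lambda<\rho\le\beta$, by Theorem~\ref{thm:main} it suffices to show that $\Xi$ is $(\beta-\Lambda)$-strongly monotone. Fix $w\ne v$. Let $u,x,y,\xi$ be the increments of $I,F,h,\Xi$ from $v$ to $w$, each divided by $\|w-v\|$, and put $D:=\|x-y\|\le\Lambda$. We must show that $\langle\xi,u\rangle\ge\beta-\Lambda$. From $D^2\le\|x\|^2+\alpha^2-2\mu=\|x\|^2+\Lambda^2-\beta^2$ and cocoercivity,
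\begin{equation}\label{coco}
\langle x,u\rangle\ge\frac{\|x\|^2}{\beta}\ge\beta-(\Lambda-D)\frac{\Lambda+D}{\beta}.
\end{equation}
If $\Lambda+D\le\beta$, then \eqref{coco} and the nonexpansiveness of $P$ give
\[
\langle\xi,u\rangle\ge\langle x,u\rangle-D\ge\beta-\Lambda .
\]
Otherwise $\beta<\Lambda+D<2\beta$. The identity $2\Xi=F+h-(2P-I)\circ(F-h)$ gives $\|2\xi-x-y\|\le D$. Using \eqref{coco} and $\langle y,u\rangle\ge\lambda>\Lambda$, we obtain
\[
2\langle\xi,u\rangle\ge\beta-2(\Lambda-D)+\Lambda-D=\beta-2\Lambda+(\Lambda+D)>2(\beta-\Lambda).
\]

(b) Take $d=1$, $\Omega=\R$, $g=0$ and $F(w)=h(w)=\beta w$, where $\beta=1/\rho<1$. Fix $0<\varepsilon<\min\{\beta,\rho-\beta\}$. Then (A) holds with $\alpha=\lambda=\beta$, $\mu=\beta^2-\varepsilon^2/2$ and $\Lambda=\varepsilon$, and $\Xi(w)=\beta w$. Choose $k_1=\frac12$, $k_2=\frac32$, $a_1=a_2=1$ and $a_3=a>1$. With $u=\sqrt r$,
\[
J=\int_0^\infty\frac{2\,du}{1+au+u^2}\ge\int_0^\infty\frac{2\,du}{(u+a)(u+1/a)}=\frac{4\ln a}{a-1/a}.
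\]
On the other hand, $G_d\sim\dfrac{4\ln a}{(\rho-\varepsilon)a}$ as $a\to\infty$. By Remark~\ref{rem:sharp},
\[
\sup_{w_0}\frac{T(w_0)}{T_d}=\frac{J}{\beta G_d}\ge(1+o(1))\,\frac{\rho-\varepsilon}{\beta},
\]
which exceeds $1$ for large $a$.
\end{proof}

\section{Numerical illustration}\label{sec:num}

The original gain already fails for the data of \cite[Example~1]{Tran}, where the settling time can be computed exactly.

\begin{example}
Take $\Omega=[0,\infty)\subset\R$, $\gamma=1$, $h(w)=w/2$, $F(w)=3w/4$ and $g(v)=(v+1)^2$. Then (A) holds with $\alpha=\lambda=\frac12$, $\rho=\frac43$ and $\mu=\frac38$, so $\Lambda=\frac14$ and $\Gamma=\frac34$. Since $P(z)=\max\{0,(z-2)/3\}$, we have
\[
\Xi(w)=\tfrac34w\quad(w\le8),\qquad \Xi(w)=\tfrac23(w+1)\quad(w\ge8).
\]
Choose $k_1=\frac12$, $k_2=\frac32$, $k_3=0$, $a_1=a_2=1$, $a_3=2$ and $w_0=-48$. The trajectory stays in $[-48,0]$, so Remark~\ref{rem:sharp} gives
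\[
T(w_0)=\frac{4T_d}{3G_d}\int_0^{36}\frac{dr}{\sqrt r\,(1+\sqrt r)^2}=\frac{16\,T_d}{7\,G_d}.
\]
Three choices of $G_d=G(m)$ give the following rounded values.
\begin{center}
\begin{tabular}{lccc}
\toprule
Choice of $m$ & $m$ & $G(m)$ & $T(w_0)/T_d$\\
\midrule
$\rho-\Lambda$, as in \cite{Tran} & $13/12$ & $1.92$ & $1.19$\\
largest modulus of $\Xi$ & $2/3$ & $3.36$ & $0.68$\\
$\lambda-\Lambda$, from Lemma~\ref{lem:mono} & $1/4$ & $10.37$ & $0.22$\\
\bottomrule
\end{tabular}
\end{center}
The first choice misses the prescribed time. The two choices allowed by Theorem~\ref{thm:main} meet it.
\end{example}

\section{Conclusion}\label{sec:con}

The continuous-time results of \cite{Tran} follow from the identity $\Xi=h+(I-P)\circ(F-h)$ and the inequality \eqref{key}. Under the original hypotheses they give solvability, well-posedness, finite-time stability, and fixed-time stability for every $k_3\ge0$. Predefined-time stability holds with the gain $G(\lambda-\Lambda)$ in all cases, while the original gain $G(\rho-\Lambda)$ is guaranteed precisely in the range $\rho\le1$. We have not examined the discretization results of \cite{Tran}.

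\end{document}
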